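\documentclass[12pt]{iopart}

\begin{document}

\title[Martingale derivation of the FPT series for an exponential drift]{A martingale derivation of the series solution to the first-passage-time problem with an exponential time-dependent drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Urdapilleta's series solution for the
first-passage time of a Brownian motion, started below a fixed
threshold, whose drift is a positive constant plus an exponentially
decaying term. The existing derivation expands the backward
Fokker-Planck equation in the intensity of that term and integrates
the resulting hierarchy by induction. Here all orders are obtained
together, without differential equations, by stopping one finite sum
of exponential martingales at the threshold. The recursion for the
coefficients turns out to be the condition that this sum equal the
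discount factor there, up to the required order. We then recover the
survival probability from an arbitrary backward state and identify it
with the solution of the hierarchy in the Laplace domain. Two
complements follow. A known Cameron-Martin argument shows that the
series for the density converges in $L^{1}$ for every real intensity.
For real positive Laplace variable, the coefficients are expressed
through volumes of polytopes, and the transform reduces to a single
convergent sum.
\end{abstract}

\maketitle

\section{Introduction}

Many random processes matter mainly through the moment at which they
first reach a given level. The law of this first-passage time (FPT) is
elementary for a Brownian motion with constant drift and a fixed
threshold, but it is seldom explicit once the drift changes in time.
One case of practical interest comes from neuroscience. In the perfect
integrate-and-fire model, the membrane potential is a drifted Brownian
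motion and the FPT is an interspike interval \cite{gerstein}. An
adaptation current \cite{benda} adds to the drift an exponentially
decaying term of intensity $\epsilon$. Equivalently, the drift stays
constant and the threshold relaxes exponentially \cite{lindner2005}.

This problem was first treated perturbatively. Lindner obtained the
corrections of first order in $\epsilon$ to the moments
\cite{lindner2004}, and Urdapilleta those to the whole distribution
\cite{u2011}. In \cite{u2012}, Urdapilleta found every term of the
expansion in the Laplace domain. That proof postulates a power series
for the solution of the backward Fokker-Planck (FP) equation and
transforms the resulting hierarchy. It then solves an inhomogeneous
boundary value problem at each order, in an induction whose first step
is taken from \cite{u2011}. An inverse transform, a shift of variable
and a new transform finally impose the initial state. A later paper
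\cite{u2015} arranges the hierarchy more conveniently and extends it to
other potentials, but refers back to the same induction for the present
process. Both papers leave the convergence of the series open.

The tools we use instead are classical. Stopping an exponential
martingale on a curved boundary gives an integral identity for the FPT
that goes back to Shepp \cite{shepp} and Novikov \cite{novikov}; see
\cite{jaimungal} for its use with linear, quadratic and square-root
boundaries. Combining a family of stopped martingales through an
Abel-Gontcharoff expansion is a method of Lef\`evre and Picard, who
applied it to death processes among others \cite{lefevre}. Expansions
of crossing probabilities by the Cameron-Martin theorem are due to
Hobson, Williams and Wood \cite{hobson}. Liang \cite{liang} has recently
given such an expansion, with an error bound, for general boundaries on
a finite time interval. His Theorem 1 implies that the present series
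for the survival probability converges at each time, although it does
not give the formula of \cite{u2012} for its terms.

In this work, we show that this formula follows from a single use of
optional stopping. We keep the hypotheses of \cite{u2012}: the constant
drift, the noise intensity and the decay time are positive, and the
particle starts below the threshold. The key observation is that a
power of the decaying term acts as a shift of the Laplace variable, so
the exponential martingales for the shifted variables can be added
together. The derivation of all orders is contained in
Section~\ref{sec:fpt}, and Section~\ref{sec:back} translates it into the
backward formulation. Section~\ref{sec:conv} treats convergence, which
goes beyond what is proved in \cite{u2012}.

\section{Theoretical framework}

We first fix the notation, then state and prove the series solution,
and finally relate it to the backward FP equation.

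\subsection{The system}

Let $\mu$, $D$ and $\tau_{\rm d}$ be positive, let $\epsilon$ be real,
and write $\gamma=1/\tau_{\rm d}$. The particle leaves $x_{0}$ at time
$t_{0}$ and obeys
\begin{equation}\label{langevin}
 \frac{\rmd x}{\rmd t}=\mu+\epsilon\gamma\,\rme^{-\gamma(t-t_{0})}+\xi(t),
\end{equation}
where $\xi$ is a centred Gaussian white noise with
$\langle\xi(t)\xi(t')\rangle=2D\delta(t-t')$. The threshold
$x_{\rm thr}$ lies at a distance $\ell=x_{\rm thr}-x_{0}>0$.

After an elapsed time $\tau$, let $L_{\tau}$ be the distance still
separating the particle from the threshold. Let
$Y_{\tau}=\epsilon\,\rme^{-\gamma\tau}$ be the displacement that the
decaying drift has yet to produce. Integrating Eq.~(\ref{langevin})
gives
\begin{equation}\label{frame}
 Y_{\tau}-L_{\tau}=\epsilon-\ell+\mu\tau+\sqrt{2D}\,W_{\tau},
\end{equation}
with $W$ a standard Wiener process. The FPT is
$T=\inf\{\tau:L_{\tau}=0\}$, which is almost surely finite because
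$\mu>0$. We write $\tilde{\phi}={\rm E}[\rme^{-sT}]$ for the Laplace
transform of its law.

Throughout this section ${\rm Re}\,s>0$, unless another range is given.
Using the principal square root, set
\begin{equation}\label{q}
 q_{k}(s)=\frac{\sqrt{\mu^{2}+4D(s+k\gamma)}-\mu}{2D},\qquad k=0,1,2,\dots
\end{equation}
Since ${\rm Re}\sqrt{w}\geq\sqrt{{\rm Re}\,w}$ for ${\rm Re}\,w>0$, these
numbers satisfy
\begin{equation}\label{root}
 Dq_{k}^{2}+\mu q_{k}=s+k\gamma,\qquad {\rm Re}\,q_{k}>0 .
\end{equation}

\subsection{First-passage-time statistics}\label{sec:fpt}

Starting from $b_{0,0}=1/q_{0}$, define for $n\geq1$
\begin{eqnarray}
 b_{n,k}=\frac{q_{k}}{n-k}\,b_{n-1,k},\qquad k=0,\dots,n-1,\label{rule1}\\
 b_{n,n}=-\sum_{k=0}^{n-1}b_{n,k}.\label{rule2}
\end{eqnarray}
In particular $b_{1,0}=1$ and $b_{1,1}=-1$, so these are the
coefficients of \cite[Eqs.~(31) and (32)]{u2012}. The series solution,
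\cite[Eqs.~(44) and (45)]{u2012}, is the following statement.

\medskip
\noindent\textit{For every $N\geq0$, as $\epsilon\to0$ with $s$ and the
other parameters fixed,}
\begin{equation}\label{main}
\fl\qquad
 \tilde{\phi}=\sum_{n=0}^{N}\epsilon^{n}\,\tilde{\phi}_{n}(\ell)+O(\epsilon^{N+1}),
 \qquad
 \tilde{\phi}_{n}(\ell)=q_{0}\sum_{k=0}^{n}b_{n,k}\,\rme^{-q_{k}\ell}.
\end{equation}

To prove it, put $\beta_{k}=q_{0}b_{k,k}$ and consider the finite sum
\begin{equation}\label{U}
 U_{N}(\ell,y)=\sum_{k=0}^{N}\beta_{k}\,y^{k}\,\rme^{q_{k}(y-\ell)}.
\end{equation}
Equation~(\ref{rule1}) says that
$q_{0}b_{n,k}=\beta_{k}q_{k}^{n-k}/(n-k)!$. Hence, for $n\leq N$, the
coefficient of $y^{n}$ in the Taylor series of $U_{N}(\ell,y)$ is
$\tilde{\phi}_{n}(\ell)$. Equation~(\ref{rule2}) says that
$\tilde{\phi}_{n}(0)=0$ for $n\geq1$, while $\tilde{\phi}_{0}(0)=1$.
Therefore
\begin{equation}\label{flat}
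 U_{N}(0,y)=1+O(y^{N+1}).
\end{equation}

Now evaluate the sum along the trajectory. By Eqs.~(\ref{frame}) and
(\ref{root}),
\begin{equation}\label{mart}
 \rme^{-s\tau}\,Y_{\tau}^{k}\,\rme^{q_{k}(Y_{\tau}-L_{\tau})}
 =\epsilon^{k}\rme^{q_{k}(\epsilon-\ell)}
 \exp\left(q_{k}\sqrt{2D}\,W_{\tau}-Dq_{k}^{2}\tau\right),
\end{equation}
which is a constant times an exponential martingale. It is bounded for
$\tau\leq T$, because there $L_{\tau}\geq0$ and
$|Y_{\tau}|\leq|\epsilon|$. A continuous martingale that is bounded up
to an almost surely finite stopping time has the same mean at that time
as at time zero (optional stopping, \cite[Ch.~II]{revuz}). Summing over
$k$ with weights $\beta_{k}$ and using $L_{T}=0$, we obtain
\begin{equation}\label{stop}
 U_{N}(\ell,\epsilon)={\rm E}\left[\rme^{-sT}\,U_{N}(0,Y_{T})\right].
\end{equation}
Since $|Y_{T}|\leq|\epsilon|$ and $|\rme^{-sT}|\leq1$,
Eq.~(\ref{flat}) shows that the right-hand side is
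$\tilde{\phi}+O(\epsilon^{N+1})$. The left-hand side is
$\sum_{n\leq N}\epsilon^{n}\tilde{\phi}_{n}(\ell)+O(\epsilon^{N+1})$.
This proves Eq.~(\ref{main}).

\subsection{Survival probability from the backward state}\label{sec:back}

The survival probability ${\rm Prob}(T>\tau)$ has Laplace transform
$(1-\tilde{\phi})/s$. Its term of order $n$, which we call $f_{n}$,
therefore has transform
\begin{equation}\label{surv}
 \tilde{f}_{n}=\frac{\delta_{n0}-\tilde{\phi}_{n}}{s},
\end{equation}
in agreement with \cite[Eqs.~(34) and (36)]{u2012}. The inverse
transforms are constructed in Section~\ref{sec:time}.

A particle released at $x<x_{\rm thr}$ at any other time $t$ poses the
same problem, with $\ell=x_{\rm thr}-x$ and with $\epsilon$ replaced by
$\epsilon\,\rme^{-\gamma(t-t_{0})}$. Thus the coefficient of
$\epsilon^{n}$ in its probability of surviving until $t'=t+\tau$ is
\begin{equation}\label{scale}
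 F_{n}(x,\tau;t')=\rme^{-n\gamma(t'-t_{0}-\tau)}f_{n}(x,\tau).
\end{equation}
The factor $\rme^{n\gamma\tau}$ shifts the Laplace variable. For
$n\geq1$ and ${\rm Re}\,s>n\gamma$ we get
\begin{equation}\label{backward}
\fl\qquad
 \tilde{F}_{n}(x,s;t')=-\rme^{-n\gamma(t'-t_{0})}\,
 \frac{q_{0}(s-n\gamma)}{s-n\gamma}
 \sum_{i=0}^{n}a_{n,i}(s)\,\rme^{-(x_{\rm thr}-x)\,q_{0}(s-i\gamma)},
\end{equation}
where $a_{n,i}(s)=b_{n,n-i}(s-n\gamma)$. In this notation,
Eqs.~(\ref{rule1}) and (\ref{rule2}) become
$a_{n,i}(s)=a_{n-1,i-1}(s-\gamma)\,q_{0}(s-i\gamma)/i$ for $i\geq1$ and
$a_{n,0}=-\sum_{i\geq1}a_{n,i}$. This is
\cite[Eqs.~(17)--(19)]{u2012}.

In \cite{u2012}, the functions $F_{n}$ are introduced as the solution
of the hierarchy
\begin{equation}\label{hier}
 (\partial_{\tau}-\mu\partial_{x}-D\partial_{x}^{2})F_{n}
 =\gamma\,\rme^{-\gamma(t'-t_{0}-\tau)}\,\partial_{x}F_{n-1},
 \qquad F_{-1}=0,
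\end{equation}
with $F_{n}=\delta_{n0}$ at $\tau=0$ and $F_{n}=0$ at the threshold. It
is solved there in the Laplace domain, among functions bounded as
$x\to-\infty$. We did not need the hierarchy above, but it is quickly
checked that the two definitions agree. Substitute Eq.~(\ref{scale}),
transform in $\tau$, and set $u_{n}=\delta_{n0}-s\tilde{f}_{n}$. The
problem takes the form given in \cite{u2015},
\begin{equation}\label{ode}
\fl\qquad
 (s+n\gamma-\mu\partial_{x}-D\partial_{x}^{2})\,u_{n}=\gamma\,\partial_{x}u_{n-1},
 \qquad u_{n}(x_{\rm thr})=\delta_{n0},\qquad u_{-1}=0 .
\end{equation}
The operator on the left multiplies $\rme^{-q_{k}(x_{\rm thr}-x)}$ by
$(n-k)\gamma$, and the one on the right multiplies it by
$q_{k}\gamma$. So for $u_{n}=\tilde{\phi}_{n}(x_{\rm thr}-x)$, the
equation is Eq.~(\ref{rule1}) and the boundary condition is
Eq.~(\ref{rule2}). There is no other bounded solution. Indeed, at the
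first order $n$ where two solutions differed, their difference would be
a combination of $\rme^{q_{n}x}$ and $\rme^{-(q_{n}+\mu/D)x}$.
Boundedness excludes the second function, and the boundary condition
excludes the first.

\section{Convergence of the series}\label{sec:conv}

The usefulness of the expansion at finite $\epsilon$ was tested in
\cite{u2012} against simulations. Here we show that it converges for
every real $\epsilon$. The two subsections are independent of each
other.

\subsection{Temporal domain}\label{sec:time}

The argument of this subsection is that of \cite{hobson,liang}, which
we write out for the density on the whole half-line. The decaying drift
amounts to adding $\epsilon\int_{0}^{\tau}h$ to $W_{\tau}$, where
\begin{equation}
 h(\tau)=\frac{\gamma\,\rme^{-\gamma\tau}}{\sqrt{2D}},\qquad
 \sigma^{2}=\int_{0}^{\infty}h^{2}\,\rmd\tau=\frac{1}{4D\tau_{\rm d}}.
\end{equation}
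The Cameron-Martin theorem \cite[Ch.~VIII]{revuz} states that, for
square-integrable $h$, the law of the shifted path has density
$\Lambda=\exp(\epsilon\sigma Z-\epsilon^{2}\sigma^{2}/2)$ with respect to
the law of $W$. Here $Z=\sigma^{-1}\int_{0}^{\infty}h\,\rmd W$ is a
standard Gaussian variable. The generating function of the Hermite
polynomials gives the orthogonal expansion in $L^{2}$
\begin{equation}
\fl\qquad
 \Lambda=\sum_{n=0}^{\infty}\epsilon^{n}H_{n},\qquad
 H_{n}=\frac{\sigma^{n}}{n!}\,{\rm He}_{n}(Z),\qquad
 {\rm E}[H_{n}^{2}]=\frac{\sigma^{2n}}{n!}.
\end{equation}

Let $T_{0}$ be the FPT for $\epsilon=0$. It has the inverse Gaussian
density \cite{gerstein}
$\phi_{0}(\tau)=\ell\,(4\pi D\tau^{3})^{-1/2}\exp[-(\ell-\mu\tau)^{2}/(4D\tau)]$,
all of whose moments are finite. Then $T$ has density
$\phi(\tau)=\phi_{0}(\tau)\,{\rm E}[\Lambda\,|\,T_{0}=\tau]$. Define
$\phi_{n}(\tau)=\phi_{0}(\tau)\,{\rm E}[H_{n}\,|\,T_{0}=\tau]$. For every
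integer $m\geq0$, the Cauchy-Schwarz inequality yields
\begin{equation}\label{bound}
\fl\qquad
 \int_{0}^{\infty}\tau^{m}\,\Big|\phi-\sum_{n=0}^{N}\epsilon^{n}\phi_{n}\Big|\,\rmd\tau
 \leq\left({\rm E}[T_{0}^{2m}]\sum_{n>N}\frac{(\epsilon\sigma)^{2n}}{n!}\right)^{1/2}.
\end{equation}

For fixed $N$ the right-hand side is $O(\epsilon^{N+1})$. Comparison with
Eq.~(\ref{main}) then shows that $\phi_{n}$ has Laplace transform
$\tilde{\phi}_{n}$. Since
$\int_{0}^{\infty}\phi_{n}={\rm E}[H_{n}]=\delta_{n0}$, the function
$f_{n}=\int_{\tau}^{\infty}\phi_{n}$ has the transform in
Eq.~(\ref{surv}).

For fixed real $\epsilon$ the right-hand side tends to zero as
$N\to\infty$. Hence the series for the density converges in $L^{1}$, the
series for the survival probability converges uniformly in $\tau$, and
the series for the Laplace transform and for each moment converge too.

For the parameters simulated in \cite{u2012} ($\mu=\ell=1$, $D=0.01$,
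$\tau_{\rm d}=10$), the bound with $m=0$ is below $0.02$ at
$\epsilon=\pm0.1$ and $N=1$. It is pessimistic at $\epsilon=\pm2$, where
it exceeds one at the order $N=9$ that already fits the simulations.

\subsection{Laplace domain}

Now let $s>0$ be real, so that $0<q_{0}<q_{1}<\cdots$. In this case the
recursion can be solved. Put $V_{0}=1$ and
\begin{equation}
\fl\qquad
 V_{k}={\rm vol}\,\{0\leq z_{1}\leq\dots\leq z_{k}\ :\
 z_{j}\leq q_{j-1}\ {\rm for}\ j=1,\dots,k\}.
\end{equation}
We prove that $\beta_{k}=(-1)^{k}V_{k}$ and that, for every real
$\epsilon$,
\begin{equation}\label{single}
 \tilde{\phi}=\sum_{k=0}^{\infty}(-\epsilon)^{k}\,V_{k}\,\rme^{-q_{k}(\ell-\epsilon)}.
\end{equation}

We use the classical Abel-Gontcharoff polynomials
\cite{gontcharoff,lefevre}, given by $G_{0}=1$ and
\begin{equation}
 G_{k}(z)=\int_{q_{0}}^{z}\rmd z_{1}\int_{q_{1}}^{z_{1}}\rmd z_{2}\cdots
 \int_{q_{k-1}}^{z_{k-1}}\rmd z_{k}.
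\end{equation}
The polynomial $G_{k}$ has degree $k$ and satisfies
$G_{k}^{(j)}(q_{j})=\delta_{jk}$ and $G_{k}(0)=(-1)^{k}V_{k}$. Every
polynomial $p$ therefore equals $\sum_{k}p^{(k)}(q_{k})\,G_{k}$. Taking
$p(z)=z^{n}/n!$ and evaluating at $z=0$ gives
\begin{equation}
 \sum_{k=0}^{n}G_{k}(0)\,\frac{q_{k}^{n-k}}{(n-k)!}=\delta_{n0}.
\end{equation}
This is the triangular system $\tilde{\phi}_{n}(0)=\delta_{n0}$ that
determines the $\beta_{k}$, so $\beta_{k}=(-1)^{k}V_{k}$.

Clearly $V_{k}\leq q_{k}^{k}/k!$, and $q_{k}=O(\sqrt{k})$. Thus
$\sum_{k}V_{k}\,r^{k}\rme^{q_{k}r}$ is finite for every $r>0$, and
$U_{N}(0,y)$ converges uniformly on bounded sets of complex $y$. The
limit is entire and, by Eq.~(\ref{flat}), identically equal to one.
Letting $N\to\infty$ in Eq.~(\ref{stop}) proves Eq.~(\ref{single}).

\section{Concluding remarks and discussion}

We have rederived the series solution of \cite{u2012} from the single
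identity in Eq.~(\ref{stop}). The proof needs only the exponential
martingale and optional stopping. It dispenses with the backward FP
equation, the boundary value problem at each order, the induction and
the inversion of a Laplace transform. It also proves that the FPT law
has an expansion in $\epsilon$, which the earlier derivation assumes.

The argument explains the form of the answer as well. The shifts
$s+k/\tau_{\rm d}$ arise from the powers $Y_{\tau}^{k}$. The first rule
of the recursion, Eq.~(\ref{rule1}), generates the Taylor series of
$\rme^{q_{k}y}$. The second, Eq.~(\ref{rule2}), makes the sum of these
terms constant at the threshold, order by order. The double array
$b_{n,k}$ thus carries only one sequence of unknowns, $\beta_{k}$.

The method depends on Eq.~(\ref{frame}), that is, on the rest of the
drift being independent of position. We make no claim about the
Ornstein-Uhlenbeck process or the general potentials treated in
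\cite{u2015}.

\end{document}
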